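# Lot-Sizing with Time Windows and Wagner-Whitin Costs: A Short Convex Hull Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wolsey described the convex hull of a generalized constant capacity lot-sizing set in terms of mixing sets. He deduced tight formulations for production time windows with Wagner-Whitin costs, and for delivery time windows with zero production costs and nonnegative storage costs. We give a short, self-contained proof of these results. The convex hull theorem follows from one identity for the floor function, obtained by averaging a function of two variables in either order. No extended formulation, total unimodularity, duality or submodularity is needed to prove it. The compact formulations are then read off from a formula for the hull, and one greedy rule supplies the production plans for both kinds of window.

**Keywords:** lot-sizing, time windows, mixing sets, convex hull, randomized rounding

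## 1 Introduction

In single-item lot-sizing with time windows there are $n$ periods, a capacity $C>0$, and orders $k=1,\dots,K$, each with a size $D^k>0$ and a window $[b^k,e^k]\subseteq[1,n]$. The window restricts either the production or the delivery of the order. Wolsey [12] obtained tight formulations with $O(n^2)$ variables and constraints for the Wagner-Whitin versions of these problems, $WW-CC-TWP$ and $WW-CC-TWD$. His central result is a convex hull theorem [12, Theorem 5], which he applies to the two problems in his Theorems 9 and 13.

We know of two routes to this theorem. The first uses extended formulations. In [12] the reader is referred to a proof of Pochet and Wolsey [11], with the remark that it survives the additional constraints. The method was developed further by Miller and Wolsey [9] and Conforti et al. [4]. One determines the fractional parts that the continuous variables can have at extreme points, encodes them with new integer variables, transforms the system into a totally unimodular one, and applies the integrality theorem for such systems.

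The second route uses discrete convexity. Yu and Küçükyavuz [13] treat the mixing set as the epigraph of an $L^\natural$-convex function, and show that such epigraphs can be convexified separately. Behind this lies the theorem that the local Lovász extensions of an $L^\natural$-convex function fit together into a convex function, see Murota [10]. For mixing sets with binary variables, see [1, 6].

Our proof writes a fractional point directly as an average of feasible points. We round the cumulative set-up variables with a common random shift. This is Madow's systematic sampling [8], and it is also the rounding that underlies the local Lovász extension. Bertsimas, Teo and Vohra [3] used dependent rounding to prove integrality for uncapacitated lot-sizing; see also [2]. The difficulty is to show that rounding requires no extra stock on average. Our contribution is the observation that *inside the average, the rounding can be moved from the variables to the data*. The average stock is then visibly a convex function of the fractional point, which is all that is needed. This step takes one displayed line and replaces the machinery of both routes.

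We prove the following results of [12], using no outside results:

- i) the convex hull theorem, here without monotonicity assumptions on the data and with an explicit convex combination of at most $n+1$ points;
- ii) the tight $O(n^2)\times O(n^2)$ formulation for production time windows with constant capacity and Wagner-Whitin costs, and its uncapacitated form in the original variables;
- iii) the same two formulations for delivery time windows with zero production costs and nonnegative storage costs.

The separate results of [12] on unimodal costs and non-inclusive windows are not discussed.

Sections 2.1 and 2.2 contain the whole proof of i). The rest of Section 2 gives the linear formulations and the greedy rule. Sections 3 and 4 treat the two kinds of window, and Section 5 comments on the scope of the argument.

## 2 Basic Results

### 2.1 Shifted Rounding

Let $u$ be uniform on $[0,1)$, and let $\mathbb E$ denote the average over $u$. Every function that we average is a step function with finitely many steps.

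**Observation 1** *i) The integer $\lfloor a+u\rfloor$ is $\lceil a\rceil$ if $u\ge\lceil a\rceil-a$, and $\lceil a\rceil-1$ otherwise. Hence $\mathbb E\lfloor a+u\rfloor=a$.*

*ii) The map $a\mapsto\lfloor a+u\rfloor$ is nondecreasing and commutes with the addition of integers. Hence it commutes with finite maxima and minima, and it preserves every integer upper or lower bound on the difference of two numbers.*

**Proposition 1** *For real numbers $a_i,c_i$ indexed by a nonempty finite set,*

$$\mathbb E\max_i\big(a_i-\lfloor c_i+u\rfloor\big)=\mathbb E\max_i\big(\lfloor a_i+u\rfloor-c_i\big).$$

**Proof:** By Observation 1 ii), for all $u,v\in[0,1)$,

$$\Big\lfloor\max_i\big(a_i-\lfloor c_i+v\rfloor\big)+u\Big\rfloor=\max_i\big(\lfloor a_i+u\rfloor-\lfloor c_i+v\rfloor\big)=-\Big\lfloor\min_i\big(c_i-\lfloor a_i+u\rfloor\big)+v\Big\rfloor .$$

Average over $(u,v)$, starting with $u$ on the left and with $v$ on the right. By Observation 1 i), the first average removes the outer rounding on each side. $\square$

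### 2.2 Mixing Sets and the Generalized Lot-Sizing Set

For $b\in\mathbb R^m$, the *mixing set* is

$$X^M(b)=\{(\sigma,z)\in\mathbb R_+\times\mathbb Z^m_+:\ \sigma+z_i\ge b_i\ \text{ for } i=1,\dots,m\}.$$

Write $s=(s_0,\dots,s_{n-1})$ for the stocks, $y=(y_1,\dots,y_n)$ for the set-ups, and $y_{tl}=y_t+\dots+y_l$. Given real numbers $\alpha_{tl},\beta_{tl}$ for $1\le t\le l\le n$, define

$$X(\alpha,\beta)=\{(s,y)\in\mathbb R^n_+\times\{0,1\}^n:\ s_{t-1}+Cy_{tl}\ge\alpha_{tl},\ \ Cy_{tl}\ge\beta_{tl}\ \text{ for all } t\le l\},$$

$$P(\beta)=\{y\in[0,1]^n:\ y_{tl}\ge\lceil\beta_{tl}/C\rceil\ \text{ for all } t\le l\}.$$

With the convention $\alpha_{t,t-1}=y_{t,t-1}=0$, put, for $t=1,\dots,n$,

$$S_{t-1}(y)=\max_{t-1\le l\le n}\big(\alpha_{tl}-Cy_{tl}\big),\tag{1}$$

$$F_{t-1}(y)=C\;\mathbb E\max_{t-1\le l\le n}\big(\lfloor\alpha_{tl}/C+u\rfloor-y_{tl}\big).\tag{2}$$

Thus $(s,y)\in X(\alpha,\beta)$ exactly when $y$ is a binary point of $P(\beta)$ and $s\ge S(y)$. The equivalence of a) and b) below is Theorem 5 of [12].

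**Theorem 2** *For any $C>0$ and any real data $\alpha,\beta$, the following are equivalent:*

*a) $(s,y)\in\operatorname{conv}X(\alpha,\beta)$;*

*b) $y\in P(\beta)$ and $(s_{t-1}/C,y_{tt},\dots,y_{tn})\in\operatorname{conv}X^M(\alpha_{tt}/C,\dots,\alpha_{tn}/C)$ for every $t$;*

*c) $y\in P(\beta)$ and $s\ge F(y)$.*

**Proof:** Dividing $s,\alpha,\beta$ by $C$, we may take $C=1$.

a) $\Rightarrow$ b). Condition b) defines a convex set containing $X(\alpha,\beta)$.

b) $\Rightarrow$ c). Regard (1) and (2) as functions of $(y_{tt},\dots,y_{tn})$. The function (2) is an average of maxima of affine functions, so it is convex. By Proposition 1 it agrees with (1) at integer arguments. Hence $s_{t-1}\ge F_{t-1}$ holds on the mixing set, and therefore on its convex hull.

c) $\Rightarrow$ a). Let $Y_l=y_1+\dots+y_l$, with $Y_0=0$, and set

$$y^u_t=\lfloor Y_t+u\rfloor-\lfloor Y_{t-1}+u\rfloor,\qquad\text{so that}\qquad y^u_{tl}=\lfloor Y_l+u\rfloor-\lfloor Y_{t-1}+u\rfloor .$$

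All the constraints of $P(\beta)$ are integer bounds on differences $Y_l-Y_{t-1}$. By Observation 1, $y^u$ is a binary point of $P(\beta)$ and $\mathbb E\,y^u=y$. By Proposition 1,

$$\mathbb E\,S_{t-1}(y^u)=Y_{t-1}+\mathbb E\max_l\big(\alpha_{tl}-\lfloor Y_l+u\rfloor\big)=Y_{t-1}+\mathbb E\max_l\big(\lfloor\alpha_{tl}+u\rfloor-Y_l\big)=F_{t-1}(y).$$

So the points $\big(S(y^u)+s-F(y),\,y^u\big)$ lie in $X(\alpha,\beta)$ and have average $(s,y)$. $\square$

Each of $\lfloor Y_1+u\rfloor,\dots,\lfloor Y_n+u\rfloor$ jumps at most once, so the average involves at most $n+1$ points.

The set $X(\alpha,\beta)$ consists of one translate of $\mathbb R^n_+\times\{0\}$ over each binary point of $P(\beta)$, and these points are vertices of the unit cube. This gives the following.

**Observation 2** *The extreme points of $\operatorname{conv}X(\alpha,\beta)$ are the points $(S(y),y)$ with $y\in P(\beta)$ binary. If $h\ge0$, the minimum of $hs+qy$ over this hull, or over its face $s_0=0$, is attained at such a point whenever the set in question is nonempty.*

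### 2.3 Linear Formulations

To turn c) into linear constraints, we write the average (2) as a finite sum. The result is an extended formulation of the known type [4, 9, 11].

Fix $t$ and let $m=n-t+1$. List the indices $t-1,\dots,n$ as $l_0,\dots,l_m$, with $l_0=t-1$, so that the numbers $\rho_j=\lceil\alpha_{tl_j}/C\rceil-\alpha_{tl_j}/C$ are nondecreasing. Then $\rho_0=0$. Put $\rho_{m+1}=1$.

**Proposition 3** *The inequality $s_{t-1}\ge F_{t-1}(y)$ holds if and only if some $\mu\in\mathbb R^{m+1}$ satisfies*

$$s_{t-1}\ge C\sum_{j=0}^m(\rho_{j+1}-\rho_j)\mu_j,\tag{3}$$

$$\mu_j+y_{tl_j}\ge\lceil\alpha_{tl_j}/C\rceil\quad\text{for } j=0,\dots,m,\tag{4}$$

$$\mu_0\le\mu_1\le\dots\le\mu_m\le\mu_0+1.\tag{5}$$

*Hence $y\in P(\beta)$, together with one such system for each $t$, is an extended formulation of $\operatorname{conv}X(\alpha,\beta)$ with $O(n^2)$ variables and constraints.*

**Proof:** Put $g_i=\lceil\alpha_{tl_i}/C\rceil-y_{tl_i}$ and

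$$\mu^*_j=\max\{g_0,\dots,g_j,\ g_{j+1}-1,\dots,g_m-1\}.$$

The vector $\mu^*$ satisfies (4)-(5), and every solution of (4)-(5) has $\mu\ge\mu^*$. By Observation 1 i), the maximum in (2) equals $\mu_j^*$ for $\rho_j\le u<\rho_{j+1}$. So the least possible right-hand side of (3) is $F_{t-1}(y)$. $\square$

When the capacity is large, the sum is simpler still. We write $a^+=\max\{a,0\}$.

**Proposition 4** *If $0\le\alpha_{tt}\le\dots\le\alpha_{tn}\le C$ and $y\ge0$, then*

$$F_{t-1}(y)=\sum_{l=t}^n(\alpha_{tl}-\alpha_{t,l-1})(1-y_{tl})^+ .$$

**Proof:** The numbers $\lfloor\alpha_{tl}/C+u\rfloor$ form a nondecreasing 0-1 sequence in $l$. Its first 1 occurs at $l$ with probability $(\alpha_{tl}-\alpha_{t,l-1})/C$. In that case the maximum in (2) is $(1-y_{tl})^+$, because $y\ge0$. If there is no 1, the maximum is 0. $\square$

### 2.4 A Backward Production Rule

For the orders of Section 1, define

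$$\Delta_{tl}=\sum_{k:\ t\le e^k\le l}D^k,\qquad D_{tl}=\sum_{k:\ t\le b^k,\ e^k\le l}D^k,\qquad \Delta_t=\Delta_{tt}.$$

The following rule turns a binary vector $y$ into a production plan. It is the earliest deadline rule [5] with time reversed, and we analyse it with Lindley's queueing recursion [7].

**Backward Rule.** Start with an empty queue. For $t=n,n-1,\dots,1$, add the orders with $e^k=t$ to the queue. Then remove as much as possible, up to $Cy_t$, and produce it in period $t$. Orders with larger $b^k$ are served first, and orders may be split.

**Proposition 5** *After step $t$, the total quantity in the queue is*

$$\max_{t-1\le l\le n}(\Delta_{tl}-Cy_{tl}),\tag{6}$$

*and the part of it that belongs to orders with $b^k\ge t$ is*

$$\max_{t-1\le l\le n}(D_{tl}-Cy_{tl}).\tag{7}$$

**Proof:** Fix $\tau$ and consider only the orders with $b^k\ge\tau$. Let $A_t$ be their quantity joining the queue at step $t$, and $R_t$ their quantity left after that step. They have priority over all other orders, so $R_t=(R_{t+1}+A_t-Cy_t)^+$, with $R_{n+1}=0$. By backward induction,

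$$R_t=\max_{t-1\le l\le n}(A_t+\dots+A_l-Cy_{tl}).$$

Take $\tau=1$ and $\tau=t$. $\square$

## 3 Production Time Windows

### 3.1 MIP Formulation

Order $k$ is produced within $[b^k,e^k]$ and delivered in period $e^k$. Let $z^k_t$ be the amount of it produced in period $t$, with $z_t^k=0$ outside the window. The problem is

$$\begin{aligned}
\min\ &\textstyle\sum_{t=1}^n(p'_tx_t+h'_ts_t+q_ty_t)\\
&s_{t-1}+x_t=\Delta_t+s_t,\qquad x_t=\textstyle\sum_kz^k_t\le Cy_t&&\text{for all } t,\\
&\textstyle\sum_tz^k_t=D^k&&\text{for all } k,\\
&s_0=0,\quad s,x,z\ge0,\quad y\in\{0,1\}^n .
\end{aligned}\tag{8}$$

The constraints force $s_n=0$. Eliminating $x$ turns the objective into $hs+qy$ plus a constant, where $h_0=0$ and $h_t=h'_t+p'_t-p'_{t+1}$ for $1\le t<n$. The costs are *Wagner-Whitin* if $h\ge0$.

### 3.2 Constant Capacity and Wagner-Whitin Costs

We say that a linear program in $(s,y)$ *solves* a problem if either both are infeasible, or the linear program has an optimal extreme point and every such point extends to an optimal solution of the problem. The next two statements are Theorem 9 and Corollary 10 of [12].

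**Theorem 6** *With Wagner-Whitin costs, the linear program*

$$\min\{hs+qy:\ (s,y)\in\operatorname{conv}X(\Delta,D)\}$$

*solves (8), with $x_t=\Delta_t+s_t-s_{t-1}$. Its feasible region is described by Theorem 2 and has the $O(n^2)\times O(n^2)$ formulation of Proposition 3.*

**Proof:** Take a solution of (8). Summing the balance equations over $[t,l]$ gives $s_{t-1}+Cy_{tl}\ge\Delta_{tl}$. Orders whose windows lie in $[t,l]$ are produced there, so $Cy_{tl}\ge D_{tl}$. Thus the linear program is a relaxation.

By Observation 2, it remains to extend each extreme point $(S(y),y)$ to a solution of (8). Apply the backward rule to $y$. No order is produced after $e^k$. As $y\in P(D)$, the quantity (7) is zero for every $t$, so order $k$ has left the queue by the end of step $b^k$. Every order is therefore produced in full within its window. The stock at the end of period $t-1$ is what is due in period $t$ or later but produced before $t$. This is the quantity (6), namely $S_{t-1}(y)$. $\square$

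**Corollary 7** *In the uncapacitated case $C\ge D_{1n}$, the set $\operatorname{conv}X(\Delta,D)$ is described by $s\ge0$, $y\in[0,1]^n$ and*

$$s_{t-1}\ge\sum_{k:\ b^k<t\le e^k\le l}D^k(1-y_{t,e^k})\quad\text{for all } t\le l,\qquad\quad y_{b^k,e^k}\ge1\quad\text{for all } k.$$

**Proof:** Here $\lceil D_{tl}/C\rceil$ is 1 if $[t,l]$ contains a window and 0 otherwise, so the constraints on $y$ alone describe $P(D)$. Proposition 4 gives

$$F_{t-1}(y)=\sum_{k:\ e^k\ge t}D^k(1-y_{t,e^k})^+,$$

and the terms with $b^k\ge t$ vanish on $P(D)$. Since $1-y_{tl}$ is nonincreasing in $l$, the remaining sum is the largest of 0 and the stated right-hand sides for $l=t,\dots,n$. Apply Theorem 2. $\square$

## 4 Delivery Time Windows

### 4.1 MIP Formulation

Now let $w^k_t$ be the amount of order $k$ delivered in period $t$, with $w^k_t=0$ outside $[b^k,e^k]$. As in [12, Theorem 13], production costs are zero and the storage costs $h_t$ are nonnegative. The problem is

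$$\begin{aligned}
\min\ &\textstyle\sum_{t=1}^n(h_ts_t+q_ty_t)\\
&s_{t-1}+x_t=\textstyle\sum_kw^k_t+s_t,\qquad x_t\le Cy_t&&\text{for all } t,\\
&\textstyle\sum_tw^k_t=D^k&&\text{for all } k,\\
&s_0=0,\quad s_1,\dots,s_n\ge0,\quad x,w\ge0,\quad y\in\{0,1\}^n .
\end{aligned}\tag{9}$$

We again write $hs=\sum_{t=0}^{n-1}h_ts_t$, with $h_0=0$.

### 4.2 Constant Capacity and Wagner-Whitin Costs

The next two statements are Theorem 13 and Corollary 14 of [12].

**Theorem 8** *With zero production costs and nonnegative storage costs, the linear program*

$$\min\{hs+qy:\ (s,y)\in\operatorname{conv}X(D,0),\ s_0=0\}$$

*solves (9). The hull is described by Theorem 2 and has the $O(n^2)\times O(n^2)$ formulation of Proposition 3.*

**Proof:** At least $D_{tl}$ is delivered during $[t,l]$, so the balance equations give $s_{t-1}+Cy_{tl}\ge D_{tl}$. Since also $h_ns_n\ge0$, the linear program is a relaxation.

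Take an extreme point $(S(y),y)$ with $S_0(y)=0$, and apply the backward rule. By (7) with $t=1$, the queue ends empty, so each order $k$ is produced in full by period $e^k$. Deliver each unit in its production period or in period $b^k$, whichever is later. This period lies in the window. A unit is in stock at the end of period $t-1$ exactly when it is produced before $t$ and has $b^k\ge t$. That stock is the quantity (7), namely $S_{t-1}(y)$, and $s_n=0$. So the extreme point extends to a solution of (9) of the same cost, and Observation 2 completes the proof. $\square$

The solution just constructed satisfies the linear constraints of (9). They can therefore be appended to the linear program, as in [12], without changing its value. If the initial stock is a variable with nonnegative cost, omit $s_0=0$ and treat what is left in the queue as produced in period 0.

**Corollary 9** *In the uncapacitated case $C\ge D_{1n}$, the set $\operatorname{conv}X(D,0)$ is described by $s\ge0$, $y\in[0,1]^n$ and*

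$$s_{t-1}\ge\sum_{k:\ t\le b^k\le e^k\le l}D^k(1-y_{t,e^k})\quad\text{for all } t\le l.$$

**Proof:** Proposition 4 gives $F_{t-1}(y)=\sum_{k:\,b^k\ge t}D^k(1-y_{t,e^k})^+$. As in Corollary 7, this is the largest of 0 and the stated right-hand sides. Apply Theorem 2. $\square$

## 5 Concluding Remarks

The proof shows why the mixing sets can be convexified separately. The rounding $y\mapsto y^u$ does not depend on the data, and by Proposition 1 it attains the least average stock in all periods at once. It also preserves every integer bound on an interval sum $y_{tl}$. Theorem 2 therefore remains true if integer upper bounds on the number of set-ups in intervals are added to both $X(\alpha,\beta)$ and $P(\beta)$.

The argument relies on the capacity being constant, and the applications rely on minimal stocks being optimal. It does not address the questions raised in [12] about general costs or backlogging.
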